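# ONE-SIDED DECOMPOSITION FOR SIMULATED TEMPERING OF ISING FERROMAGNETS

Claude

*Autonomous unpublished manuscript*

We determine the worst-case convergence rate of simulated tempering, with single-spin updates, for the ferromagnetic Ising model on $N$-vertex graphs of bounded degree. In any fixed nonzero field the chain is rapidly mixing on every graph and at every temperature. In zero field the worst-case relaxation time is $\exp(\Theta(\sqrt N))$, and we find the order of the exponent for all intermediate fields. We also prove rapid mixing in zero field on random regular graphs at every temperature. On boxes of $\mathbb Z^d$, $d\ge3$, we prove it throughout the low-temperature phase for a ladder that cools one site at a time. The proofs rest on a decomposition theorem in which only the hottest piece has to mix rapidly.

## 1. Introduction and main results

Simulated tempering [Marinari and Parisi (1992), Geyer and Thompson (1995)] places a slow Markov chain at the cold end of a family of chains and lets the temperature move. The result is made of pieces, one for each temperature, so it invites a decomposition argument. However, the theorems of Madras and Randall (2002) are governed by the slowest piece, which is the very chain we set out to avoid. They point out this difficulty in their Section 2. They also note that for the Ising model, rapid mixing was known on the complete graph but not on Euclidean lattices.

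The usual remedy is to cut each piece into modes. On a general graph the modes are unknown, and there may be exponentially many. We start instead from the observation that a trap does little harm unless it loses probability when the system is heated.

Let $\nu_0,\dots,\nu_m$ ($m\ge1$) be positive probability distributions on a finite set $\Omega$. We call this sequence a *ladder*, and we write $\nu[f]$ for expectation. Let $P_i$ be reversible with respect to $\nu_i$, with Dirichlet form
$$\mathcal E_i(f)=\tfrac12\sum_{\sigma,\sigma'}\nu_i(\sigma)P_i(\sigma,\sigma')(f(\sigma)-f(\sigma'))^2$$
and spectral gap $\operatorname{Gap}(P_i)=\inf_f\mathcal E_i(f)/\operatorname{Var}_{\nu_i}f$. Choose positive weights $c_i$ with sum 1, and put $c_*=\min_i c_i$ and $\kappa=\sum_i c_i\nu_i$.

From the state $(\sigma,i)$, simulated tempering redraws the label $i$ with probabilities $c_i\nu_i(\sigma)/\kappa(\sigma)$, moves $\sigma$ by $P_i$, and redraws the label again. We denote its spectral gap by $\operatorname{Gap}_{\rm ST}$.

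**THEOREM 1.1 (One-Sided Decomposition Theorem).** *Let $T\ge\max\{1,1/\operatorname{Gap}(P_0)\}$ and $\lambda_1,\dots,\lambda_m\ge0$. Suppose that for every function $g$ and every $i\ge1$,*
$$\nu_i[g^2]\le e^{\lambda_i}\big(\nu_{i-1}[g^2]+T\mathcal E_{i-1}(g)+T\mathcal E_i(g)\big).\tag{1}$$
*Then $\operatorname{Gap}_{\rm ST}\ge (c_*/2T)\exp(-\sum_i\lambda_i)$.*

When $g$ is the indicator of a trap, (1) allows the trap to be far more likely at level $i-1$ than at level $i$, but not the reverse. The theorem is elementary. Our main task is to verify (1) without identifying the traps.

Let $G=(V,E)$ have $N\ge2$ vertices and maximum degree at most $\Delta$. For $\beta>0$, $h\ge0$ and $\sigma\in\{-1,1\}^V$, put
$$H(\sigma)=\beta\sum_{xy\in E}\sigma_x\sigma_y+h\sum_x\sigma_x,\qquad \mu_t(\sigma)\propto e^{tH(\sigma)}.$$
From now on, each $P_i$ is a single-spin Metropolis chain. If $\sigma^x$ denotes $\sigma$ with the spin at $x$ reversed, its Dirichlet form for a distribution $\mu$ is
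$$\mathcal E_\mu(f)=\frac1{2N}\sum_{x,\sigma}\min\{\mu(\sigma),\mu(\sigma^x)\}\,(f(\sigma)-f(\sigma^x))^2.\tag{2}$$

A *temperature ladder* has $\nu_i=\mu_{t_i}$ with $0=t_0<\dots<t_m=1$. Its *overlap* is
$$\delta=\min_i\sum_\sigma\min\{\nu_{i-1}(\sigma),\nu_i(\sigma)\}.$$
For example, equal spacing with $m\ge(\beta\Delta+2h)N$ gives $\delta\ge1/e$. Define
$$\Phi(N,h)=\min\Big\{\sqrt N,\ \frac{\log(2+Nh^2)}h\Big\},\qquad\Phi(N,0)=\sqrt N.$$

**THEOREM 1.2 (Tempering on Arbitrary Graphs).** *For all $\Delta$ and $B$ there is a constant $C$ with the following property. For every graph of maximum degree at most $\Delta$, all $\beta,h\le B$, and every temperature ladder,*
$$\operatorname{Gap}_{\rm ST}\ge c_*\,\delta\,e^{-C\Phi(N,h)}.$$

For fixed $h>0$, $\Phi$ is of order $\log N$. Thus *in any fixed nonzero field, simulated tempering is rapidly mixing on all graphs of bounded degree at all temperatures.* The single-spin chain alone can need time $e^{cN}$ in this setting, for instance on an expander at low temperature. In zero field, tempering reduces the worst case from $e^{cN}$ to $e^{C\sqrt N}$. The next theorem shows that $\Phi$ is the right function.

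**THEOREM 1.3.** *For every sufficiently large $\beta$ there is a $c>0$ such that the following holds. For all large $N$ and all $h\in[0,1]$, there is an $N$-vertex graph of maximum degree 4 on which every temperature ladder has $\operatorname{Gap}_{\rm ST}\le e^{-c\Phi(N,h)}/c_*$.*

Every state has stationary probability at least $c_*e^{-CN}$, so our lower bounds on the gap control the mixing time of the lazy chain from every initial state. They also hold for umbrella sampling, which is the Metropolis chain for $\kappa$, by the Madras–Piccioni inequality [Madras and Randall (2002), Proposition 3.2].

Sections 1.1 and 1.2 give two further results and review earlier work. Section 2 proves Theorem 1.1. Section 3 derives one-sided inequalities from the random-cluster model. These yield Theorem 1.2 in Section 4 and the zero-field results in Section 5. Appendix A proves Theorem 1.3, and Appendices B and C supply two equilibrium estimates. Throughout, $C$ and $c$ are positive constants, independent of $N$, whose values may change from line to line.

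### 1.1. Rapid mixing in zero field

The slow examples of Theorem 1.3 are not typical.

**THEOREM 1.4.** *Fix $\Delta\ge3$ and $\beta>0$, and let $h=0$. There is a constant $C$ such that, for a uniformly random $\Delta$-regular graph, with probability tending to 1, every temperature ladder has $\operatorname{Gap}_{\rm ST}\ge c_*\delta N^{-C}$.*

For lattices we use a different ladder. Order the $N=n^d$ sites of $\Lambda_n=\{1,\dots,n\}^d$ by their largest coordinate, breaking ties lexicographically. Let $V_i$ be the set of the first $i$ sites. Let $G_i$ be the graph on $\Lambda_n$ that keeps only the lattice edges inside $V_i$. The *growth ladder* consists of the zero-field Ising measures $\nu_0,\dots,\nu_N$ on these graphs at inverse temperature $\beta$. Thus $\nu_0$ is uniform, and $\nu_N$ is the Ising model on the box with free boundary.

**THEOREM 1.5.** *Let $d\ge3$, and let $\beta$ exceed the critical value of $\mathbb Z^d$. There is a constant $C$ such that the growth ladder has $\operatorname{Gap}_{\rm ST}\ge c_*N^{-C}$ for all large $n$.*

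The single-spin chain for this target has gap at most $\exp(-cn^{d-1})$ [Pisztora (1996), Bodineau (2005)]. We do not prove rapid mixing for a *temperature* ladder on $\mathbb Z^d$ in zero field. For that chain Theorem 1.2 gives relaxation time $\exp(Cn^{d/2})$, which beats the single-spin chain when $d\ge3$ but is not polynomial.

### 1.2. Earlier work

Madras and Piccioni (1999) and Madras and Zheng (2003) treated the mean-field Ising model. Bhatnagar and Randall (2016) allowed a field there by modifying the ladder, and showed that tempering is slow for the mean-field Potts model. The general bounds of Woodard, Schmidler and Huber (2009a) and of Ge, Lee and Risteski (2018) require a decomposition of each level into rapidly mixing parts. Woodard, Schmidler and Huber (2009a, b) identified loss of mass under heating as an obstruction. Condition (1) is a functional version of their "persistence." The Gronwall argument in Lemma 2.1 is close to one of Eberle and Marinelli (2013).

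Polynomial-time samplers for ferromagnets are already known through nonlocal representations [Jerrum and Sinclair (1993), Randall and Wilson (1999), Guo and Jerrum (2018), Feng, Guo and Wang (2023)]. The last two papers are an essential input here, although the chain we analyze only flips single spins.

Work on the low-temperature single-spin chain itself uses a favorable initial state or boundary condition, or restricts the chain to one phase. See Gheissari and Sinclair (2022), Galanis and Štefankovič (2026), Ganguly and Gheissari (2026), and Paliy and Sohn (2026). A spectral gap for tempering has to account for all metastable states at once.

## 2. Simulated tempering

Write the chain as $QPQ$, where $Q$ redraws the label and $P$ moves $\sigma$. In $L^2$ of the stationary measure, $Q$ is the orthogonal projection onto functions of $\sigma$ alone. If $f=QF$, then
$$(F,(I-QPQ)F)=\|F-f\|^2+\sum_ic_i\mathcal E_i(f),\qquad \operatorname{Var}F=\|F-f\|^2+\operatorname{Var}_\kappa f.$$
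Hence
$$\operatorname{Gap}_{\rm ST}=\min\Big\{1,\ \inf_f\frac{\sum_ic_i\mathcal E_i(f)}{\operatorname{Var}_\kappa f}\Big\}.\tag{3}$$

**PROOF OF THEOREM 1.1.** Put $g=f-\nu_0[f]$, so that $\nu_0[g^2]\le T\mathcal E_0(f)$. Iterating (1) gives, for every $i$,
$$\nu_i[g^2]\le2Te^{\sum_j\lambda_j}\sum_j\mathcal E_j(f).$$
Since $\operatorname{Var}_\kappa f\le\kappa[g^2]$, the theorem follows from (3). □

For temperature ladders we use an infinitesimal form of (1).

**LEMMA 2.1.** *Let $T\ge N$ and let $\lambda$ be integrable on $[0,1]$. Suppose that for almost every $t$ and every $g$,*
$$\mu_t\big[(H-\mu_t[H])\,g^2\big]\le\lambda(t)\,\mu_t[g^2]+T\mathcal E_{\mu_t}(g).\tag{4}$$
*Then every temperature ladder has $\operatorname{Gap}_{\rm ST}\ge(c_*\delta/2T)\exp(-\int_0^1\lambda)$.*

**PROOF.** Taking $g=1$ shows that $\lambda\ge0$ almost everywhere. For $t\in[t_{i-1},t_i]$, the measure $\mu_t$ is proportional to $\nu_{i-1}^{1-\theta}\nu_i^\theta$ for some $\theta\in[0,1]$. This function has total mass at least $\delta$, so $\mu_t\le(\nu_{i-1}+\nu_i)/\delta$.

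For every $t\ge0$, the minimum in (2) is attained at the configuration with the smaller value of $H$. Therefore $\mathcal E_{\mu_t}\le(\mathcal E_{i-1}+\mathcal E_i)/\delta$. The left side of (4) is the derivative of $\mu_t[g^2]$. Gronwall's inequality now gives (1), with $\lambda_i=\int_{t_{i-1}}^{t_i}\lambda$ and with $T/\delta$ in place of $T$. Finally, $\operatorname{Gap}(P_0)=2/N$. □

We say that $\mu$ has *Poincaré constant* $K_0$ if, for all $g$,
$$\operatorname{Var}_\mu g\le K_0\sum_x\mu[\operatorname{Var}(g\mid\sigma\text{ off }x)].$$
The sum on the right is at most $N\mathcal E_\mu(g)$.

Suppose $\mu_t$ has Poincaré constant $K_0$, and let $W=\max H-\min H$. The left side of (4) is the covariance of $H$ and $g^2$. Writing it in terms of two independent samples and applying the Schwarz inequality bounds it by $W(2\mu_t[g^2]\operatorname{Var}_{\mu_t}g)^{1/2}$. Thus
$$\text{(4) holds at }t\text{ with }\lambda(t)=1\text{ whenever }T\ge W^2NK_0.\tag{5}$$

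## 3. Recoloring small clusters

In this section $\mu\propto e^H$, $\mathcal E=\mathcal E_\mu$ and $\|g\|^2=\mu[g^2]$. The function $g$ always depends on $\sigma$ alone. Put $p=1-e^{-2\beta}$ and $v=e^{2\beta}-1$.

The coupling $\mathbb P$ of Edwards and Sokal (1988) draws $\sigma$ from $\mu$. It then opens each edge whose endpoints agree, independently with probability $p$. The set $\omega$ of open edges has law
$$\phi(\omega)\propto v^{|\omega|}\prod_{\text{clusters }A}\big(1+e^{-2h|A|}\big).\tag{6}$$
Given $\omega$, the clusters have independent spins, and the spin of $A$ has mean $\tanh(h|A|)$. We write $C_x$ for the cluster of $x$, and $\omega_e$ for the indicator that $e$ is open.

An *edge dynamics* updates each edge at rate 1. It opens $e$ with a probability $r_e(\omega)$ that does not depend on $\omega_e$. Its generator is
$$LU=\sum_e(r_e-\omega_e)\nabla_eU,\qquad\nabla_eU(\omega)=U(\omega\cup e)-U(\omega\setminus e).$$
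We always write $r_e=v\rho_e/(1+v\rho_e)$. We couple two such dynamics by using the same update times and the same uniform random variables.

For $e=xy$, let $A$ and $A'$ be the clusters of $x$ and $y$ in $\omega\setminus e$. The heat-bath dynamics of $\phi$ has $r_e=p\,\mathbb P(\sigma_x=\sigma_y\mid\omega\setminus e)$. Equivalently, $\rho_e=1$ if $A=A'$, and otherwise
$$\rho_e=\tfrac12\big(1+\tanh(h|A|)\tanh(h|A'|)\big).\tag{7}$$

**THEOREM 3.1** [Guo and Jerrum (2018) for $h=0$; Feng, Guo and Wang (2023)]. *For $0<\beta_-\le\beta_+$ there is a constant $C$ such that, on every graph and for all $\beta\in[\beta_-,\beta_+]$ and $h\ge0$, the heat-bath dynamics of $\phi$ has spectral gap at least $N^{-C}$.*

Now fix a family of vertex sets that is closed under taking subsets. Call its members *small* and all other sets *large*. We say that the family has *recoloring cost* $K$ if, for all $x$ and $g$,
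$$\mathbb E\big[\operatorname{Var}(g\mid\omega,\ \sigma\text{ off }C_x)\,\mathbf 1\{C_x\text{ small}\}\big]\le K\mathcal E(g).\tag{8}$$

Put $\bar\sigma(A)=\tanh(h|A|)$ if $A$ is small, and $\bar\sigma(A)=1$ if $A$ is large. Write $\bar\sigma_x=\bar\sigma(C_x)$. The *optimistic dynamics* $\hat\omega_\tau$ starts with all edges open. Its rates $\hat r_e$ are obtained by replacing (7) with
$$\hat\rho_e=\tfrac12\big(1+\bar\sigma(A)\bar\sigma(A')\big).$$
In effect, it treats every large cluster as having spin $+1$. It need not be reversible, but $\hat r_e$ is increasing in $\omega$.

We first record a consequence of (8). Let $Y$ be a function of $\omega$ and the spins off $C_x$, with $|Y|\le1$. Then
$$\big|\mathbb E[g^2(\sigma_x-\bar\sigma_x)\,Y\,\mathbf 1\{C_x\text{ small}\}]\big|\le2\|g\|\sqrt{K\mathcal E(g)}.\tag{9}$$
To see this, condition as in (8). Let $q$ be the conditional probability that $\sigma_x=-1$, and let $g_\pm$ be the two values of $g$. The conditional mean of $g^2(\sigma_x-\bar\sigma_x)$ is $2q(1-q)(g_+^2-g_-^2)$. The conditional variance of $g$ is $q(1-q)(g_+-g_-)^2$. Also,
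$$q(1-q)(g_++g_-)^2\le(1-q)g_+^2+qg_-^2.$$
The Schwarz inequality now gives (9).

Define the increasing function
$$X_H(\omega)=\frac{2\beta}p|\omega|-\beta|E|+h\sum_x\bar\sigma_x.$$
We have $\mathbb E[\omega_e\mid\sigma]=p(1+\sigma_x\sigma_y)/2$, and $\sigma_x\le\bar\sigma_x$ when $C_x$ is large. So (9) gives
$$\mu[Hg^2]\le\mathbb E[X_Hg^2]+\|g\|^2+(hN)^2K\mathcal E(g).\tag{10}$$

The next proposition is the main step of the paper. It controls all traps through a single trajectory of the optimistic dynamics.

**PROPOSITION 3.2.** *Let $X$ be an increasing function of $\omega$ with $\max X-\min X\le W$, where $W\ge1$. Then for all $\tau>0$ and all $g$,*
$$\mathbb E[Xg^2]\le\big(\mathbb EX(\hat\omega_\tau)+2\big)\|g\|^2+(|E|W^2\tau)^2K\,\mathcal E(g).$$

**PROOF.** We integrate by parts against an approximate solution of the Poisson equation, in the spirit of Lyapunov-function proofs of Poincaré inequalities [Bakry, Barthe, Cattiaux and Guillin (2008)]. Let $\hat L$ and $\hat P_s$ be the generator and semigroup of the optimistic dynamics, and put $a(s)=\mathbb EX(\hat\omega_s)$. By monotonicity, $\hat P_sX$ is increasing, it is at most $a(s)$, and $a$ is nonincreasing.

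Set $S=W\tau$ and
$$U=\int_0^S(1-s/S)\,\hat P_sX\,ds.$$
Then $0\le\nabla_eU\le W^2\tau/2$, and
$$X+\hat LU=\frac1S\int_0^S\hat P_sX\,ds\le a(\tau)+1.\tag{11}$$

It remains to bound $-\mathbb E[g^2\hat LU]$. Fix $e=xy$. If a function $F(\omega)$ does not depend on $\omega_e$, the definition of $\mathbb P$ gives
$$\mathbb E[g^2\omega_eF]=v\,\mathbb E[g^2(1-\omega_e)\mathbf 1\{\sigma_x=\sigma_y\}F].$$
Write $\omega_e-\hat r_e=(1-\hat r_e)\omega_e-\hat r_e(1-\omega_e)$, and use $\hat r_e=v\hat\rho_e(1-\hat r_e)$. This yields
$$\mathbb E[g^2(\omega_e-\hat r_e)\nabla_eU]=\mathbb E[g^2F_e\,(\sigma_x\sigma_y-\bar\sigma_x\bar\sigma_y)],\tag{12}$$
where
$$F_e=\tfrac12v(1-\hat r_e)\,\mathbf 1\{C_x\ne C_y\}\,\nabla_eU.$$
Since $v(1-\hat r_e)\le1/\hat\rho_e\le2$, we have $0\le F_e\le W^2\tau/2$.

Let $Y=\bar\sigma_x$ if $C_x$ is small, and $Y=\sigma_x$ otherwise. Checking the four cases, and using $\bar\sigma\ge0$, we find
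$$\sigma_x\sigma_y-\bar\sigma_x\bar\sigma_y\le(\sigma_x-\bar\sigma_x)\sigma_y\mathbf 1\{C_x\text{ small}\}+(\sigma_y-\bar\sigma_y)Y\mathbf 1\{C_y\text{ small}\}.$$
Because $F_e\ge0$, we may insert this inequality into (12). Because $F_e$ vanishes when $C_x=C_y$, (9) applies to both terms. Summing over $e$ gives
$$-\mathbb E[g^2\hat LU]\le2|E|W^2\tau\,\|g\|\sqrt{K\mathcal E(g)}\le\|g\|^2+(|E|W^2\tau)^2K\mathcal E(g).$$
Together with (11), this proves the proposition. □

To estimate the recoloring cost we use a partial Edwards–Sokal coupling, as in Higdon (1998).

**LEMMA 3.3.** *Suppose that small sets have at most $s$ vertices. Let $0\le\beta_0\le\beta$. Assume that the Ising model with parameters $(\beta_0,h)$ has Poincaré constant $K_0$ after conditioning on the values of any set of spins. Then (8) holds with $K=2NK_0e^{2(\beta-\beta_0)\Delta s}$.*

For $\beta_0=0$ these are product measures, so we may take $K_0=1$.

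**PROOF.** Select each edge independently with probability $1-e^{-2(\beta-\beta_0)}$. Let $R(\sigma)$ record the selected edges whose endpoints agree, together with the spins at those endpoints. Given $R(\sigma)$, the law of $\sigma$ is the model $(\beta_0,h)$ conditioned on the recorded spins. Further conditioning reduces expected variance, so
$$\mathbb E\operatorname{Var}(g\mid R)\le K_0N\mathcal E(g).$$

Obtain $\sigma'$ from $(\sigma,\omega)$ by resampling the spin of $C_x$ if $C_x$ is small. Then $\sigma'$ has law $\mu$, and the left side of (8) equals $\frac12\mathbb E(g(\sigma)-g(\sigma'))^2$. Use the same independent selection of edges for $\sigma$ and $\sigma'$. If no selected edge touches $C_x$, then $R(\sigma)=R(\sigma')$. Therefore
$$e^{-2(\beta-\beta_0)\Delta s}\,\mathbb E(g(\sigma)-g(\sigma'))^2\le\mathbb E\big[(g(\sigma)-g(\sigma'))^2\mathbf 1\{R(\sigma)=R(\sigma')\}\big]\le4\,\mathbb E\operatorname{Var}(g\mid R).\qquad\square$$

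## 4. Arbitrary graphs

In this section we prove Theorem 1.2. Write $\Phi=\Phi(N,h)$. Since $h\le B$, we have $\Phi\ge c\log N$, so powers of $N$ can be absorbed into $e^{C\Phi}$.

Put $t_*=1/(2\Delta\beta)$. For $t\le t_*$, Dobrushin's condition gives Poincaré constant 2, and (5) applies. We may therefore assume $t_*<1$ and consider $t\in[t_*,1]$. We shall dominate the optimistic dynamics by a reversible dynamics whose partition function is close to the true one.

Define
$$u_t(k)=\log(1+e^{-2thk}),\qquad s=\Phi/t_*,\qquad\eta=u_{t_*}(s)/s.$$
Then
$$\eta N\le(N/\Phi)e^{-2h\Phi}\le3\Phi.\tag{13}$$
The last step is clear if $\Phi=\sqrt N$. Otherwise it follows from $e^{-2h\Phi}\le1/(Nh^2)$ and $h\Phi\ge\log2$.

We apply Section 3 with parameters $(t\beta,th)$, calling $A$ small if $u_t(|A|)>\eta|A|$. Small sets have fewer than $s$ vertices. Hence Lemma 3.3, with $\beta_0=0$, gives $K\le e^{C\Phi}$.

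Let $\tilde u_t(k)=\max\{u_t(k)-\eta k,\,0\}$, and set
$$\tilde\phi_t(\omega)=\frac1{\tilde Z_t}\,(e^{2t\beta}-1)^{|\omega|}\exp\Big(\sum_{\text{clusters }A}\tilde u_t(|A|)\Big).$$
Replacing $\tilde u_t$ by $u_t$ gives the measure (6), with a normalizing constant $Z_t$. Since $0\le u_t(k)-\tilde u_t(k)\le\eta k$, each new weight is between $e^{-\eta N}$ and 1 times the old one. In particular,
$$e^{-\eta N}\le\tilde Z_t/Z_t\le1.\tag{14}$$
Comparing Dirichlet forms and variances with those in Theorem 3.1 shows that the heat-bath dynamics of $\tilde\phi_t$ has gap at least $e^{-\eta N}N^{-C}$.

For an edge joining distinct clusters of sizes $k$ and $k'$, that dynamics has
$$\tilde\rho_e=\exp\big(\tilde u_t(k+k')-\tilde u_t(k)-\tilde u_t(k')\big).$$
We check that $\tilde\rho_e\ge\hat\rho_e$ in each case.

- If both clusters are small, the terms in $\eta$ cancel, and $\tilde\rho_e\ge\exp(u_t(k+k')-u_t(k)-u_t(k'))=\hat\rho_e$.
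- If only the first is small, then $\tilde\rho_e=e^{-\tilde u_t(k)}\ge e^{-u_t(k)}=\hat\rho_e$.
- If both are large, then $\tilde\rho_e=\hat\rho_e=1$.

Since $\hat r_e$ is increasing, the heat-bath dynamics of $\tilde\phi_t$, started with all edges open, stays above $\hat\omega$. Also $\min\tilde\phi_t\ge e^{-CN}$. Hence for $\tau=N^Ce^{\eta N}$,
$$\mathbb EX_{tH}(\hat\omega_\tau)\le\tilde\phi_t[X_{tH}]+1.$$
Combine this with (10) and Proposition 3.2, and divide by $t$. We obtain (4) with $T=e^{C\Phi}$ and
$$\lambda(t)=t^{-1}\tilde\phi_t[X_{tH}]-\mu_t[H]+4/t.$$

It remains to integrate $\lambda$. For all but finitely many $t$, we have $\partial_t\tilde u_t(|A|)=h|A|(\bar\sigma(A)-1)$. Therefore
$$\frac d{dt}\log\tilde Z_t=t^{-1}\tilde\phi_t[X_{tH}]+\beta|E|-hN,\qquad\frac d{dt}\log Z_t=\mu_t[H]+\beta|E|-hN.$$
So $\lambda(t)-4/t$ is the derivative of $\log(\tilde Z_t/Z_t)$. By (13) and (14), $\int_0^1\lambda\le3\Phi+C$. Lemma 2.1 completes the proof. □

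## 5. Zero field

Let $h=0$. We now use the fact that the optimistic dynamics is nearly exact when large clusters of opposite spin rarely coexist. Let $\Xi$ be the event that two large clusters have opposite spins. Write $\mathbb P^{h'}$ and $\phi^{h'}$ for the measures of Section 3 in an auxiliary field $h'$.

**PROPOSITION 5.1.** *Given $\Delta$ and $0<\beta_-\le\beta_+$, there are constants $C_0$ and $C$ with the following property. Let $\beta\in[\beta_-,\beta_+]$ and $h_0\ge0$. Suppose that the small sets have recoloring cost $K$, and that*
$$\mathbb P^{h'}(\Xi)\le N^{-C_0}\quad\text{for all }h'\ge h_0.\tag{15}$$
*Then for every increasing $X$ with $\max X-\min X\le N^2$, and every $g$,*
$$\mathbb E[Xg^2]\le(\phi^{h_0}[X]+3)\|g\|^2+N^CK\mathcal E(g).$$

**PROOF.** Put $J=N^2$, $h_j=h_0+j/N$ for $j<J$, and $h_J=\infty$. Here $\phi^\infty$ is independent percolation with parameter $p$. Passing from $h_{j+1}$ to $h_j$ multiplies each weight in (6) by a factor in $[1,e]$. Hence $\phi^{h_{j+1}}\le e\,\phi^{h_j}$.

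By Theorem 3.1, we can choose $\tau_1=N^C$ so that each heat-bath dynamics, run for time $\tau_1$ from any state, has density within $N^{-3}$ of 1 relative to its equilibrium. Start with all edges open. Run the dynamics of $\phi^{h_J},\phi^{h_{J-1}},\dots,\phi^{h_0}$ in turn, each for time $\tau_1$. Throughout stage $j<J$, the law of this process $\omega$ is at most $2e\,\phi^{h_j}$.

Couple $\omega$ with $\hat\omega$. Since $\hat r_e$ is increasing, the inclusion $\hat\omega\subset\omega$ can first fail only at an update whose uniform variable lies above $r_e(\omega)$ and below $\hat r_e(\omega)$. This is impossible in stage $J$. In stage $j<J$ it requires the endpoints of $e=xy$ to lie in distinct large clusters of $\omega\setminus e$. In that case
$$\hat r_e-r_e=p\,\mathbb P^{h_j}(\sigma_x\ne\sigma_y\mid\omega\setminus e).$$
Thus $\phi^{h_j}[(\hat r_e-r_e)_+]\le\mathbb P^{h_j}(\Xi)$.

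The probability that the inclusion ever fails is therefore at most $2e|E|J\tau_1N^{-C_0}$. This is at most $N^{-3}$ if $C_0$ is large. So $\mathbb EX(\hat\omega_\tau)\le\phi^{h_0}[X]+1$ at time $\tau=(J+1)\tau_1$. Now apply Proposition 3.2. □

We turn to random regular graphs. Let $b=t\beta$ be the running inverse temperature, and let $Z(b,h')$ be the Ising partition function. Define $b_c$ by $(\Delta-1)\tanh b_c=1$, and put $\varepsilon=(\Delta-1)\tanh b-1$. For constants $A_1,A_2,A_3$, set
$$\varepsilon_1=A_1\sqrt{\frac{\log N}N},\qquad\bar\varepsilon=\max\{\varepsilon,\varepsilon_1\},\qquad s(b)=\Big\lceil\frac{A_2\log N}{\bar\varepsilon}\Big\rceil,\qquad h_*=A_3\varepsilon_1^{3/2}.$$
Let $b_1$ be the value of $b$ at which $\varepsilon=\varepsilon_1$. Put $h_0(b)=h_*$ for $b\le b_1$, and $h_0(b)=0$ for $b>b_1$. At level $b$, a set is small if it has at most $s(b)$ vertices.

**LEMMA 5.2.** *Let $\beta>b_c$ and $C_0$ be given. The constants can be chosen so that, with probability tending to 1, the random $\Delta$-regular graph has both of the following properties.*

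(a) *Condition (15) holds with $h_0=h_0(b)$ for every $b\in[b_c,\beta]$.*

(b) *$Z(b_1,h_*)\le N^CZ(b_1,0)$.*

The proof is in Appendix B.

**PROOF OF THEOREM 1.4.** For $b\le b_c$, the Ising model on any graph of maximum degree $\Delta$, with arbitrary site-dependent fields, has Poincaré constant $N^C$. See Bauerschmidt and Dagallier (2024), Example 6.19 of Bauerschmidt, Bodineau and Dagallier (2024), and Chen, Chen, Yin and Zhang (2025). So (5) covers this range.

For $b>b_c$, apply Lemma 3.3 with $\beta_0=b_c$. Since $(b-b_c)s(b)\le C\log N$, it gives $K\le N^C$. Next apply Proposition 5.1 to $X=2|\omega|/p-|E|$. For this function,
$$\mathbb E[X\mid\sigma]=H/\beta,\qquad\phi^{h'}[X]=\partial_b\log Z(b,h').$$
We obtain (4) with $T=N^C$. Outside the window $[b_c,b_1]$, $\lambda$ is bounded by a constant. Integrating over the window gives
$$\int_0^1\lambda\le C+\log\frac{Z(b_1,h_*)}{Z(b_1,0)}-\log\frac{Z(b_c,h_*)}{Z(b_c,0)}.$$
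The last ratio is at least 1 by spin-flip symmetry. So Lemma 5.2(b) gives $\int_0^1\lambda\le C\log N$, and Lemma 2.1 finishes the proof. □

The corresponding estimate for lattices is proved in Appendix C.

**LEMMA 5.3.** *In the setting of Theorem 1.5, let $C_0$ be given. There is a constant $C$ such that, for large $n$, every graph $G_i$ has a family of small sets with recoloring cost $N^C$ that satisfies (15) with $h_0=0$.*

**PROOF OF THEOREM 1.5.** Work on $G_i$. Let $O$ be the event that some edge at the $i$th site is open, and put $z=\phi(O^c)\ge e^{-4d\beta}$. Given $O^c$, the law of $\sigma$ is $\nu_{i-1}$. Hence
$$z\,\nu_{i-1}[g^2]=\nu_i[g^2]-\mathbb E[\mathbf 1_Og^2].$$
Proposition 5.1 with $X=N^2\mathbf 1_O$ now gives
$$(z-3N^{-2})\,\nu_i[g^2]\le z\,\nu_{i-1}[g^2]+N^C\mathcal E_i(g).$$
For large $N$, this implies (1) with $\lambda_i=1/N$ and $T=N^C$. Apply Theorem 1.1. □

## APPENDIX

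### A. A slow example

We prove Theorem 1.3. There is an $\alpha>0$ such that, for every large even $s$, some cubic graph on $s$ vertices has at least $\alpha|A|$ edges leaving each set $A$ with $|A|\le s/2$. Join two copies of this graph by one edge, and call the result a *dumbbell*. Let $G$ consist of $k=\lfloor N/2s\rfloor$ dumbbells and some isolated vertices.

Call a dumbbell *split* if the total spins of its two halves have product at most 0. Let $\pi_t$ be the probability of this event under $\mu_t$. We show that there are many split dumbbells when the halves freeze, but few in the target distribution.

By (7), the open edges at level $t$ dominate independent percolation with parameter $\tanh(t\beta)$. Call a cluster of one half a *giant* if it has more than $3s/4$ vertices. A half with no giant has a closed cut of at least $\alpha s/4$ edges. By a union bound over cuts, we can fix $\beta_0$ so that this has probability at most $e^{-2s}$ whenever $t\beta\ge\beta_0$. Take $\beta\ge2\beta_0$.

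Suppose $t\beta\le\beta_0$. Reversing the first half maps unsplit configurations injectively to split ones, and multiplies their weights by at least $e^{-2\beta_0-hs}$. Hence
$$\pi_t\ge\pi_*:=\tfrac12e^{-2\beta_0-hs}.$$

Now let $t=1$. Consider the event that the joining edge is open and each of its endpoints is connected, within its own half, to more than $s/2$ vertices. This event fails with probability at most
$$\xi=(1-\tanh\beta)+2\sum_{j\ge1}(3e)^j(1-\tanh\beta)^{\alpha j}.$$
If both giants exist, the dumbbell can be split only if they are disconnected and one of them has spin $-1$. Therefore
$$\pi_1\le2e^{-2s}+2\xi e^{-hs}\le\pi_*/8$$
when $\beta$ and $s$ are large.

Choose $s$ to be the largest even integer not exceeding $c_1\Phi$, where $c_1\le1/2$. Then
$$s^2e^{hs}\le c_1^2\Phi^2(2+Nh^2)^{1/2}\le Cc_1^2N,$$
so $k\pi_*\ge8s$ if $c_1$ is small.

Let $F$ be the event that at most $k\pi_*/2$ dumbbells are split. Markov's inequality gives $\mu_1(F)\ge3/4$. Chernoff's bound gives $\mu_t(F)\le e^{-s}$ for $t\beta\le\beta_0$. Hence $\operatorname{Var}_\kappa\mathbf 1_F\ge c_*/4$, and $\mathcal E_{\mu_t}(\mathbf 1_F)\le e^{-s}$ for these $t$.

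For larger $t$, a flip can change $\mathbf 1_F$ only if it occurs in a half whose total spin lies in $[-2,2]$. Such a half has no giant, so $\mathcal E_{\mu_t}(\mathbf 1_F)\le e^{-2s}$. By (3), $\operatorname{Gap}_{\rm ST}\le4e^{-s}/c_*$. □

### B. Clusters in random regular graphs

We prove Lemma 5.2. For $h'\ge1$ we have $\mathbb P^{h'}(\Xi)\le Ne^{-2s(b)}$, which suffices if $A_2$ is large. So assume $h'\le1$.

*The first moment.* The *type* of $\sigma$ is the symmetric distribution $x=(x_{ij})$ of spin pairs over directed edges. Let $\bar x$ be its marginal, and let $a$ be the mean of $\bar x$. Put
$$\Psi(x)=\frac\Delta2\operatorname{Ent}(x)-(\Delta-1)\operatorname{Ent}(\bar x)+\frac{\Delta b}2\sum_{i,j}ij\,x_{ij}+h'a.$$
We use the configuration model, which produces a simple graph with probability bounded away from 0. By Stirling's formula, the expected total Ising weight of configurations of type $x$ is at most $N^Ce^{N\Psi(x)}$; see Dembo, Montanari, Sly and Sun (2014). By the Bethe lower bound of Ruozzi (2012), every $\Delta$-regular graph has $Z(b,h')\ge e^{N\max\Psi}$.

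Thus the mean of $\mathbb P^{h'}(\Xi)$ over the random graph is at most
$$N^C\max_x\ e^{-N(\max\Psi-\Psi(x))}\,\pi(x).\tag{16}$$
Here $\pi(x)$ is the probability of $\Xi$ when $\sigma$ is fixed, the pairing is uniform among those of type $x$, and agreeing edges are opened with probability $p$.

Put $\gamma=A_0N^{-1}\log N$, and call $x$ *typical* if $\Psi(x)\ge\max\Psi-\gamma$. Choose $A_0$ so that all other types contribute at most $N^{-C_0-4}$ to (16).

*Location of the typical types.* For fixed $a$, the maximizer of $\Psi$ is $x^y_{ij}\propto e^{bij+y(i+j)}$. With $\theta=\tanh b$ and $w=\tanh y$, the parameter $y$ is determined by
$$\operatorname{artanh}a=y+\operatorname{artanh}(\theta w).$$
The maximum value $\psi(a)$ satisfies $\psi(-a)\le\psi(a)$ for $a\ge0$, and
$$\psi'(a)=h'+D(y),\qquad D(y)=(\Delta-1)\operatorname{artanh}(\theta w)-y.$$
Since $D(y)\le(\Delta-1)\beta-y$, typical types have bounded $y$.

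Differentiating,
$$D'(y)=\varepsilon-(1+\varepsilon)\frac{(1-\theta^2)w^2}{1-\theta^2w^2}.$$
This is decreasing for $y\ge0$. On bounded ranges, $\varepsilon-Cy^2\le D'(y)\le\varepsilon-cy^2$, and $da/dy$ is of order 1. The nonnegative zero $y_1$ of $D'$ is therefore of order $\sqrt\varepsilon$. We claim that every typical type has
$$|y|\ge\max\{y_1,\ c\sqrt{\bar\varepsilon}\}.\tag{17}$$

Suppose first that $\varepsilon>\varepsilon_1$. Then $D\ge0$ on $[0,y_1]$, and $D\ge c\varepsilon^{3/2}$ on $[y_1,y_1+c\sqrt\varepsilon]$. So $|y|\le y_1$ implies $\psi\le\max\psi-c\varepsilon^2$.

Suppose instead that $\varepsilon\le\varepsilon_1$. Take $y_2=C\sqrt{\varepsilon_1}\ge y_1$. On $[0,2y_2]$ we have $D\ge-C\varepsilon_1^{3/2}$, so $\psi'\ge\varepsilon_1^{3/2}$ there if $A_3$ is large. So $|y|\le y_2$ implies $\psi\le\max\psi-c\varepsilon_1^2$.

In both cases the loss exceeds $\gamma$ if $A_1$ is large. This proves (17).

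*The minority spin is subcritical.* Suppose $y>0$; the other case is symmetric. Direct calculation and (17) give
$$(\Delta-1)\,p\,\frac{x^y_{--}}{\bar x_-}=(\Delta-1)\theta\,\frac{1-w}{1-\theta w}=(1+D'(y))\,\frac{1+\theta w}{1+w}\le1-c\sqrt{\bar\varepsilon}.$$
The difference $\Psi(x^y)-\Psi(x)$ is $\Delta/2$ times the relative entropy of $x$ with respect to $x^y$. By Pinsker's inequality, a typical $x$ is within $C\sqrt\gamma=o(\sqrt{\bar\varepsilon})$ of $x^y$. The same bound therefore holds for $x$, with a smaller $c$.

Write $s=s(b)$, and explore the cluster of a minus vertex one half-edge at a time. The cluster can exceed $s$ vertices only if at least $s$ of the first $(\Delta-1)s+1$ steps find open edges. Each of these steps does so with conditional probability at most
$$\frac{p\,x_{--}}{\bar x_--2s/N}\le\frac{1-c\sqrt{\bar\varepsilon}}{\Delta-1},$$
because $s/N=o(\sqrt{\bar\varepsilon})$. Chernoff's bound gives $\pi(x)\le Ne^{-c\bar\varepsilon s}$. For large $A_2$, the quantity (16) is thus at most $N^{-C_0-4}$.

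*Conclusion.* Apply Markov's inequality at the $O(N^2)$ points $(b,h')$ with $h'\ge h_0(b)$ of a grid of mesh at most $1/N$. Include $b_1$ and $\beta$ among the grid values of $b$, and 1 among those of $h'$. Rounding $(b,h')$ upward to the grid changes probabilities by a bounded factor, and does not increase $s(b)$ or $h_0(b)$. This proves (a).

At $(b_1,h_*)$ the maximizer solves $h_*+D(y)=0$, so it has $a\le C\sqrt{\varepsilon_1}$. The field therefore raises $\max\Psi$ by at most $Ch_*\sqrt{\varepsilon_1}\le CN^{-1}\log N$. Part (b) follows from the first-moment bound, Markov's inequality and Ruozzi's bound. □

### C. Clusters in the lattice

We prove Lemma 5.3 by the coarse graining of Pisztora (1996), adapted to the sets $V_i$. Let $\Lambda_k\subset V_i\subset\Lambda_{k+1}$. The set $V_i$ is closed under decreasing coordinates. So each of its sites is joined to $\Lambda_k$ by at most $d$ edges, obtained by lowering coordinates from $k+1$ to $k$.

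By (7), in any field and under any conditioning outside an edge set $F$, the configuration on $F$ dominates the free zero-field measure on $F$. All the estimates below are therefore uniform in $h'$.

The slab theorem [Bodineau (2005); see also Severo (2024), Theorem 1.1] gives an $L$ with the following property. In $\{1,\dots,L\}^{d-2}\times\{-\ell,\dots,\ell\}^2$ with free boundary, all two-point connection probabilities are bounded below uniformly in $\ell$. By the FKG inequality, we may chain a bounded number of such sets. The same conclusion then holds, for large $\ell$, in any box with one side equal to $L$ and the others between $\ell$ and $6\ell$. We call such a box a *slab*.

Fix a large $\ell$, and put $j_0=A\log N$ with $A$ large. Singletons are always declared small. If $k\le2\ell j_0^{1/(d-1)}$, declare every subset of $V_i$ small, so that $\Xi$ is empty.

Otherwise, divide $\{1,\dots,k\}$ into $r$ intervals with lengths between $\ell$ and $2\ell$, and attach $k+1$ to the last one. This divides $V_i$ into cells indexed by $\mathbb B=\{1,\dots,r\}^d$, where $r^{d-1}\ge j_0$. Let $B_z$ be the union of the cells whose indices are within sup-distance 1 of $z$.

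*Good cells.* Call a set *long* if its sup-norm diameter is at least $\ell/2$. Call $z$ *good* if its cell contains a long open path and the configuration restricted to $B_z$ has exactly one long cluster. Conditionally on the edges outside $B_z$, each of the following holds with probability tending to 1 as $\ell\to\infty$.

(i) The cell contains a long open path.

(ii) For $j=1,2$, some cluster spans $B_z\cap\Lambda_k$ in every direction other than $j$.

(iii) No two distinct clusters of $B_z$ both cross the same range of $\lfloor\ell/4\rfloor$ consecutive values in $\{1,\dots,k\}$ of one coordinate.

For (i) and (ii), the relevant box contains at least $\lfloor\ell/L\rfloor$ disjoint slabs. Each has all its corners connected with conditional probability at least $c$.

For (iii), fix the direction and the starting points of the two crossings, and cut the range into layers of thickness $L$. Reveal the layers in order, exposing the edges that enter a layer before those inside it. Each layer is a slab with some extra sites attached by at most $d$ edges. So if both clusters reach a layer, they are joined within it with conditional probability at least $c$. Thus (iii) fails with probability at most $C\ell^{2d}(1-c)^{\lfloor\ell/4L\rfloor}$.

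By (iii) in direction 3, the two clusters in (ii) coincide. By (iii) again, every long cluster coincides with them. So (i)–(iii) imply that $z$ is good. By Liggett, Schonmann and Stacey (1997), the good sites dominate independent site percolation with density as close to 1 as we wish, once $\ell$ is large.

*Small sets.* Call $\Gamma\subset\mathbb B$ *solid* if both $\Gamma$ and its complement are connected. The edge boundary $\partial\Gamma$ of a solid set is connected under the relation of lying on a common unit square [Timár (2013)]. Hence at most $NC^j$ solid sets have $|\partial\Gamma|=j$.

The *containers* are the sets $B_z$, together with the unions of cells over solid sets $\Gamma$ with $|\Gamma|\le r^d/2$ and $|\partial\Gamma|\le j_0$. Declare all subsets of containers small. There are at most $N^C$ containers. By the isoperimetric inequality in the grid [Bollobás and Leader (1991)], each has at most $C(\log N)^{d/(d-1)}$ sites. These bounds also hold in the earlier case of small $k$, with $V_i$ as the only container.

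Except with probability $e^{-cr^{d-1}}$, some connected component $\mathcal K$ of good sites contains more than half of $\mathbb B$ [Deuschel and Pisztora (1996), Theorem 1.1]. By the counting bound, except with probability $N2^{-j_0}$, no solid set with $|\partial\Gamma|>j_0$ has all its inner boundary sites bad. For large $A$, these two exceptional probabilities add up to at most $N^{-C_0}$.

Suppose neither exception occurs. The long paths in the cells of $\mathcal K$ all belong to one cluster. Any other cluster of diameter less than $\ell$ lies in some $B_z$, or is an isolated site outside $V_i$. Any other cluster of diameter at least $\ell$ avoids the cells of $\mathcal K$, so it lies in the cells of one component $\Gamma$ of $\mathbb B\setminus\mathcal K$. This $\Gamma$ is solid, has at most $r^d/2$ sites, and has a bad inner boundary. It therefore defines a container. So at most one cluster is large, which proves (15).

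*Recoloring cost.* Any $M$ sites of $\mathbb Z^d$ can be ordered so that at most $CM^{(d-1)/d}$ edges join any initial segment to the remaining sites. To see this, for each coordinate take the interval of values that have at least $M/4d$ of the sites weakly on each side. The product of these intervals contains at least $M/2$ of the sites, so one interval contains at least $(M/2)^{1/d}$ integers. Some hyperplane in that interval contains at most $2M^{(d-1)/d}$ sites, and leaves at most $(1-1/4d)M$ on either side. Order the two sides recursively, with the hyperplane between them.

Each container $S$ thus has cut-width at most $C\log N$. A graph on $M$ vertices with cut-width $w$ has Poincaré constant at most $Me^{C(w+1)}$ under every boundary condition, where $C$ depends on $\beta$ and the maximum degree [Berger, Kenyon, Mossel and Peres (2005), Proposition 1.1]. Consequently,
$$\mu[\operatorname{Var}(g\mid\sigma\text{ off }S)]\le N^C\mathcal E(g).$$
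On the event $C_x\subset S$, the spins off $S$ are among the variables conditioned on in (8). So this event contributes at most $N^C\mathcal E(g)$ to the left side of (8). Summing over the containers and the singleton $\{x\}$ gives $K\le N^C$. □
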